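# The Gentlest Ascent Dynamics for Invariant Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gentlest ascent dynamics of E and Zhou is extended from points to closed submanifolds of any dimension, and from index 1 to any index $k$. The extension is an autonomous, local system of first order partial differential equations. A $C^1$ fixed point of this system is proved to be linearly stable exactly when it is a normally hyperbolic invariant manifold of index $k$, equipped with its unstable and stable bundles. For smoother fixed points, a necessary and sufficient condition for nonlinear exponential stability is obtained. In particular, hyperbolic equilibria, hyperbolic periodic orbits, normally hyperbolic quasi-periodic tori and orbits of hyperbolic chaotic saddles all become exponentially stable fixed points when $k$ is their index, and for no other $k$.

## 1. The gentlest ascent dynamics of a submanifold

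Let $F$ be a vector field on $\mathbb R^n$, with Jacobian $J=\nabla F$ and flow $\varphi^t$. The gentlest ascent dynamics (GAD) of E and Zhou [1] is

$$
\dot x=F-2\frac{(F,w)}{(v,w)}v,\qquad \dot v=Jv-\alpha v,\qquad \dot w=J^Tw-\beta w, \tag{1}
$$

where $\alpha=(v,Jv)$, $\beta=2(w,Jv)-\alpha$, and $(v,v)=(v,w)=1$. The main result of [1] concerns an equilibrium of $F$ at which $J$ has $n$ distinct real eigenvalues. Such an equilibrium carries a linearly stable fixed point of (1) if and only if it is a saddle of index 1.

In a non-gradient system, the boundary of a basin of attraction need not contain any equilibrium. The role of the saddle point may be played by a periodic orbit [2], a torus, or a chaotic set [3]. None of these is a fixed point of (1). We look for a dynamics that treats them as (1) treats saddle points.

Fix a closed connected manifold $M$ of dimension $d$, and an integer $0\le k\le n-d$. A *state* is a map $z=(x,U,S)$ on $M$. Here $x:M\to\mathbb R^n$ is an immersion, and $U(\theta)$, $S(\theta)$ are subspaces of dimensions $k$ and $n-d-k$ such that

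$$\mathbb R^n=T(\theta)\oplus U(\theta)\oplus S(\theta),\qquad T(\theta)=Dx(T_\theta M).$$

This splitting gives a decomposition

$$F(x)=Dx\,f+F_U+F_S,$$

in which $f$ is a vector field on $M$. For a subspace $E$, let $J\cdot E=\frac{d}{ds}e^{sJ}E\big|_{s=0}$, a tangent vector to the Grassmannian at $E$. The proposed dynamics is

$$
\left\{\begin{aligned}
\partial_t x&=F_S-F_U,\\
\partial_t U&=J(x)\cdot U-\partial_fU,\\
\partial_t S&=-J(x)\cdot S+\partial_fS,
\end{aligned}\right. \tag{2}
$$

where $\partial_f$ is the derivative along $f$. The first equation discards the tangential part of the force and reverses its $U$-component. The other two transport $U$ forward and $S$ backward along the manifold. When $M$ is a point and $k=1$, the substitution $U=\mathbb Rv$, $S=w^\perp$ turns (1) into (2).

The result of [1] has been extended in several directions. Gu and Zhou [4] removed one direction variable, and Yin, Zhang and Zhang [5] treated any index for gradient systems. The closest result for non-gradient systems is that of Yin, Yu and Zhang [6]. They prove linear stability at index-$k$ equilibria whose unstable eigenvalues are real and distinct, and discuss complex eigenvalues in a remark. For gradient systems, recent work gives explicit basins of attraction [7], constrained dynamics formulated with subspaces in place of frames [8], and convergence to points of critical manifolds [9, 10]. In all these papers the object found is an equilibrium of $F$.

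These results do not reach periodic orbits by passing to a space of loops. If an orbit of period $P$ has a Floquet exponent $\lambda$ with positive real part, the linearized residual $J-\partial_\theta$ has all the eigenvalues $\lambda+2\pi i\ell/P$, $\ell\in\mathbb Z$. Its index is therefore infinite.

Several ingredients of (2) are classical. Moving a curve by the normal part of the force is the string method [11], which Tao [2] adapted numerically to periodic orbits that attract within a separatrix. Treating stable directions forward in time and unstable directions backward is the principle of the graph transform [12, 13]. Broer, Osinga and Vegter [14] turned that principle into a convergent algorithm. Newton methods for tori [15] and descent methods on loops [16, 17] also compute invariant objects, but do not select the index.

What is new here, as far as we know, is a single local evolution equation for which the equivalence in [1] between stability and index holds in every dimension $d$. The equation uses no reference splitting, no flow map and no global linear solve. The equivalence is in the spirit of Mañé's characterization of persistent manifolds [18]. The linear part of its proof uses standard ideas about weighted translation semigroups; see [19].

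To state it, consider an invariant manifold with a continuous invariant splitting $T\oplus U\oplus S$, and put $B^t(\theta)=D\varphi^t(x(\theta))$. Let $m(\cdot)$ denote the smallest singular value. On the zero space we set $\|\cdot\|=0$ and $m=\infty$, and zeroth powers equal 1. Define

$$
a_1=\|B^t|_S\|,\qquad a_2=\frac1{m(B^t|_U)},\qquad a_3=\frac{\|B^t|_{T\oplus S}\|}{m(B^t|_U)},\qquad a_4=\frac{\|B^t|_S\|}{m(B^t|_{T\oplus U})}.
$$

For an integer $r\ge0$, condition $(H_r)$ requires constants $C,\gamma>0$ such that

$$
(a_1+a_3)\,m(B^t|_T)^{-j}+(a_2+a_4)\,\|B^t|_T\|^{j}\le Ce^{-\gamma t}
$$

for all $\theta$, all $t\ge0$ and $j=0,\dots,r$. Condition $(H_0)$ says that $S$ is contracted and $U$ is expanded, each more strongly than $T$. This is the usual definition of a *normally hyperbolic* manifold [13], and we call $k=\dim U$ its *index*. For $r\geq1$, $(H_r)$ adds a bunching condition on the tangential rates.

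Since (2) commutes with reparametrizations of $M$, we compare states as unparametrized submanifolds. Let $Z$ be the manifold of triples $(x,U,S)$ with $U\cap S=0$, and let $z_*:M\to Z$ be a fixed point of class $C^{r+1}$. A *tubular chart* is a smooth local diffeomorphism $\Psi$ from an open subset of a smooth vector bundle $\mathcal N\to M$ into $Z$, such that, after reparametrization, $z_*=\Psi\circ h_*$ for a $C^{r+1}$ section $h_*$. To obtain one, apply the exponential map of $Z$ to a bundle transverse to $z_*$, and approximate the resulting map in $C^1$ by a smooth one.

States $C^1$-close to $z_*$ are, up to reparametrization, of the form $\Psi\circ h$. Thus (2) becomes an equation for the section $h$. Write $\|\cdot\|_r$ for the $C^r$ norm, with $\|\cdot\|_{-1}=0$.

We call $z_*$ *linearly stable in $C^r$* if the solution operator of the linearized equation decays exponentially in the $C^r$ operator norm. We call it *exponentially stable in $C^r$* if there are $\delta,C,\gamma>0$ such that every smooth $h(0)$ with $\|h(0)-h_*\|_r<\delta$ generates a smooth solution for all $t\ge0$, and

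$$\|h(t)-h_*\|_r\le Ce^{-\gamma t}\|h(0)-h_*\|_r .$$

The theorem shows that neither notion depends on the chart.

**Theorem.** *Let $F$ be $C^\infty$.*

*(a) A $C^1$ state is a fixed point of (2) if and only if the manifold and its splitting are invariant, that is, there is a flow $\psi^t$ on $M$ with*
$$x\circ\psi^t=\varphi^t\circ x,\qquad U\circ\psi^t=B^tU,\qquad S\circ\psi^t=B^tS.$$

*(b) Let $r\ge0$. A fixed point of class $C^{r+1}$ is linearly stable in $C^r$ if and only if it satisfies $(H_r)$. In particular, a $C^1$ fixed point is linearly stable in $C^0$ if and only if it is normally hyperbolic of index $k$, with unstable bundle $U$ and stable bundle $S$.*

*(c) Let $r\ge2$. A fixed point of class $C^{r+1}$ is exponentially stable in $C^r$ if and only if it satisfies $(H_r)$.*

*(d) A closed connected invariant $C^1$ submanifold has at most one continuous invariant splitting that satisfies $(H_0)$, over all values of $k$. If this splitting satisfies $(H_{r+1})$, then the manifold and the splitting form a fixed point of class $C^{r+1}$. This fixed point is linearly stable in $C^r$, and exponentially stable in $C^r$ if $r\ge2$.*

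**Proof.**

*Step 1: reformulation and proof of (a).* On $Z$ consider the vector field $X=(F,\,J\cdot U,\,J\cdot S)$. Its flow is

$$\Phi^t(x,U,S)=(\varphi^t x,\ D\varphi^tU,\ D\varphi^tS).$$

Inside $T_zZ=\mathbb R^n\oplus T_U\mathrm{Gr}\oplus T_S\mathrm{Gr}$, define four smooth distributions and four signs:

$$N_1=S,\quad N_2=U,\quad N_3=T_U\mathrm{Gr},\quad N_4=T_S\mathrm{Gr},\qquad (\sigma_1,\sigma_2,\sigma_3,\sigma_4)=(1,-1,1,-1).$$

Let $N=\bigoplus_i N_i$, and let $\mathcal R$ be the involution of $N$ that equals $\sigma_i$ on $N_i$. A map $z:M\to Z$ is a state exactly when $T_zZ=Dz(TM)\oplus N$. In that case

$$\rho:=X(z)-Dz\,f=(F_S+F_U,\ J\cdot U-\partial_fU,\ J\cdot S-\partial_fS)$$

is the $N$-component of $X$, and (2) reads $\partial_tz=\mathcal R\rho$.

Hence $z$ is fixed if and only if $X$ is tangent to $z$. If it is, $z$ maps integral curves of $f$ to integral curves of $X$. Since $z$ is locally an embedding, $f$ has a unique flow $\psi^t$, and $\Phi^t\circ z=z\circ\psi^t$. Conversely, this identity implies tangency. This proves (a).

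*Step 2: the equation in a tubular chart.* Give $M$ a Riemannian metric and its Levi-Civita connection. Give $\mathcal N$ a fibre metric and a smooth linear connection $\nabla$, not necessarily compatible with each other. Pull $X$, $N_i$ and $\mathcal R$ back by $\Psi$.

The connection identifies $T_{(\theta,h)}\mathcal N$ with $T_\theta M\oplus\mathcal N_\theta$. Write $X=(g,Y)$ accordingly. The graph of a section with $\nabla h=p$ has tangent plane $\{(\xi,p\xi)\}$, which is the kernel of

$$\kappa(\xi,\eta)=\eta-p\xi .$$

For $(\theta,h,p)$ near the 1-jet of $h_*$, the map $\kappa:N\to\mathcal N_\theta$ is an isomorphism. Let $\Pi_i$ be the projections of the splitting $\mathcal N_\theta=\bigoplus_i\kappa N_i$, and put $R=\sum_i\sigma_i\Pi_i$. Define $f,\rho,b,G$ by

$$X=(f,pf)+\rho,\quad \rho\in N,\qquad \mathcal R\rho=(b,\,pb+G). \tag{3}$$

All of these are smooth functions of $(\theta,h,p)$, and $G=\kappa\mathcal R\rho=R(Y-pg)$. Modulo reparametrization, (2) is

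$$\partial_th=G(\theta,h,\nabla h). \tag{4}$$

Indeed, if $\chi_t$ is the flow of the time-dependent field $b$, then by (3) the state $\Psi\circ h(t)\circ\chi_t$ solves (2) exactly when $h$ solves (4).

Equation (4) is fully nonlinear, but its principal part is simple. Vary $p$ in a direction $q$, keeping $(\theta,h)$ fixed. Then $X$, $N$ and $\mathcal R$ do not change, and (3) gives

$$0=(\delta f,p\,\delta f)+(0,qf)+\delta\rho.$$

Thus $\kappa\,\delta\rho=-qf$. Also $(\delta\kappa)\mathcal R\rho=-qb$. Therefore

$$G_p\,q=-qb-R\,qf,\qquad R^2=I. \tag{5}$$

So in every dimension there are at most two characteristic velocities, $b+f$ and $b-f$.

*Step 3: the linearized equation.* A star denotes evaluation at $(\theta,h_*,\nabla h_*)$. There $\rho=0$, $b=0$ and $Y-pg=0$, and $f_*=g(\theta,h_*)$ is $C^{r+1}$. The linearization of (4) is

$$\partial_ty=Ly:=R_*(Ay-\nabla_{f_*}y),\qquad A=Y_h^*-(\nabla h_*)\,g_h^* .$$

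The coefficients $A$ and $\Pi_i^*$ are $C^r$. So is $\nabla_{f_*}\Pi_i^*$, even for $r=0$. To see this, note that $\Pi_i^*$ is a smooth function of the tangent plane of $z_*$, and that these planes are transported by the smooth flow that $\Phi^t$ induces on $d$-planes. The derivative along $f_*$ is therefore again a smooth function of the tangent plane.

Along a trajectory of $X$, the deviation $\eta=h-h_*(\theta)$ satisfies

$$\nabla_t\eta=Y-(\nabla h_*)g=A\eta+O(|\eta|^2).$$

Hence the solution operator $\Lambda^t(\theta):\mathcal N_\theta\to\mathcal N_{\psi^t\theta}$ of $\nabla_t\eta=A\eta$ is the map induced by $D\Phi^t$ on $TZ/Dz_*(TM)\cong\mathcal N$.

Let $E_i$ be the range of $\Pi_i^*$. Since $D\Phi^t$ preserves $N_3$ and $N_4$, the bundles $E_3$ and $E_4$ are invariant under $\Lambda^t$. On $\mathcal N/(E_3\oplus E_4)\cong\mathbb R^n/T$ the action is that of $B^t$, which preserves $S$ and $U$. So $\Lambda^t$ is block triangular: for $i\neq l$, the block $\Pi_i^*\Lambda^t\Pi_l^*$ vanishes unless $l\le2<i$.

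Up to uniformly bounded identifications, the diagonal blocks $\Lambda_i^t=\Pi_i^*\Lambda^t\Pi_i^*$ are

$$
\begin{aligned}
\Lambda_1^t&=B^t|_S, & \Lambda_3^t\Omega&=B^t\,\Omega\,(B^t|_U)^{-1},&&\Omega\in\mathrm{Hom}(U,T\oplus S),\\
\Lambda_2^t&=B^t|_U, & \Lambda_4^t\Omega&=B^t\,\Omega\,(B^t|_S)^{-1},&&\Omega\in\mathrm{Hom}(S,T\oplus U).
\end{aligned}\tag{6}
$$

Thus $a_i$ is comparable to $\|\Lambda_i^t(\theta)\|$ for $i=1,3$, and to $\|\Lambda_i^{-t}(\psi^t\theta)\|$ for $i=2,4$. Moreover $Dx$ conjugates $D\psi^t$ to $B^t|_T$. It follows that $(H_r)$ is equivalent to

$$\|\Lambda_i^{\sigma_it}(\theta)\|\;\big\|(D\psi^{\sigma_it}(\theta))^{-1}\big\|^j\le Ce^{-\gamma t}\qquad(t\ge0,\ \theta\in M,\ 1\le i\le4,\ 0\le j\le r). \tag{7}$$

Set $K_{il}=(\Pi_i^*A+\nabla_{f_*}\Pi_i^*)\Pi_l^*$. The components $\eta_i=\Pi_i^*\eta$ of $\eta=\Lambda^t\eta(0)$ satisfy $\nabla_t\eta_i=\sum_lK_{il}\eta_l$. By triangularity, $K_{ii}$ generates $\Lambda_i^t$, and an off-diagonal $K_{il}$ vanishes unless $l\le2<i$.

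In the components $y_i=\Pi_i^*y$, the linearized equation is

$$(\partial_t+\sigma_i\nabla_{f_*})y_i=\sigma_i\sum_lK_{il}y_l .$$

Define $\mathcal T_i^t$ on sections of $E_i$ by $(\mathcal T_i^t\eta)(\psi^{\sigma_it}\theta)=\Lambda_i^{\sigma_it}(\theta)\eta(\theta)$. The solution operator $e^{tL}$ on $C^r$ sections is then given by

$$
\begin{aligned}
y_i(t)&=\mathcal T_i^ty_i(0), && i=1,2,\\
y_i(t)&=\mathcal T_i^ty_i(0)+\sigma_i\int_0^t\mathcal T_i^{t-s}\big(K_{i1}y_1+K_{i2}y_2\big)(s)\,ds, && i=3,4.
\end{aligned}\tag{8}
$$

*Step 4: proof of (b).* By (8), $e^{tL}$ decays exponentially on $C^r$ if and only if each $\mathcal T_i^t$ does.

Assume (7). For a large fixed $\tau$, the chain rule gives

$$\|\nabla^j\mathcal T_i^\tau\eta\|_0\le\tfrac14\|\nabla^j\eta\|_0+C_\tau\|\eta\|_{j-1},\qquad 0\le j\le r.$$

So $\mathcal T_i^\tau$ is a strict contraction in the equivalent norm $\sum_j\delta^j\|\nabla^j\eta\|_0$ when $\delta$ is small. Since $\mathcal T_i^t$ is uniformly bounded for $0\le t\le\tau$, it decays exponentially.

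Conversely, assume that $\mathcal T_i^t$ decays exponentially on $C^r$. Fix $\theta$ and a unit vector $e\in E_i(\theta)$. Extend $e$ to a section $\tilde e$ of $E_i$, supported near $\theta$, with $\|\tilde e\|_r$ bounded independently of $\theta$ and $e$. Evaluating $\mathcal T_i^t\tilde e$ at $\psi^{\sigma_it}\theta$ gives (7) for $j=0$.

If $r,d\ge1$, take also a smooth function $\omega$, with uniformly bounded $C^r$ norm, such that $\omega(\theta)=0$ and $d\omega(\theta)$ is a prescribed unit covector $\zeta$. Then

$$\mathcal T_i^t(\omega^r\tilde e)=(\omega\circ\psi^{-\sigma_it})^r\,\mathcal T_i^t\tilde e .$$

At $\psi^{\sigma_it}\theta$, the $r$-th derivative of this section equals

$$r!\,\big(\zeta\circ(D\psi^{\sigma_it}(\theta))^{-1}\big)^{\otimes r}\otimes\Lambda_i^{\sigma_it}(\theta)e .$$

Maximizing over $\zeta$ and $e$ gives (7) for $j=r$. The intermediate cases are weighted geometric means of these two. This proves (b).

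*Step 5: local existence and continuation.* Choose $\delta_1>0$ so that $G$ is smooth on the closed $2\delta_1$-neighborhood of the 1-jet of $h_*$. We claim that smooth data with $\|h(0)-h_*\|_1\le\delta_1$ generate a unique smooth solution of (4). We also claim that this solution can be continued as long as $\|h-h_*\|_1\le\delta_1$ and $\|h\|_2$ stays bounded.

First suppose that

$$(\partial_t+\nabla_b+R\nabla_f)W=\Theta,$$

with $b,f,R$ bounded in $C^1$ as functions of $(t,\theta)$. Then $W_\pm=\frac12(I\pm R)W$ satisfies $(\partial_t+\nabla_{b\pm f})W_\pm=O(|W|+|\Theta|)$. Integration along characteristics gives

$$\|W(t)\|_0\le C\|W(0)\|_0+C\int_0^t\big(\|W\|_0+\|\Theta\|_0\big)\,ds. \tag{9}$$

The same estimate holds on backward cones of speed $\sup(|b|+|f|)$.

Now work in local coordinates and a local trivialization, with the flat connection, for which (5) also holds. If $h$ solves (4), then $(h,p)=(h,\partial h)$ solves

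$$
\begin{aligned}
(\partial_t+\partial_b+R\partial_f)h&=G+pb+Rpf,\\
(\partial_t+\partial_b+R\partial_f)p&=G_\theta+G_hp .
\end{aligned}\tag{10}
$$

This is a quasilinear system for $(h,p)$. It is symmetrized by $I+R^TR$, because $(I+R^TR)R=R+R^T$. Estimate (9), applied to the difference of two solutions, gives uniqueness in cones.

Conversely, let $(h,p)$ be a smooth solution of (10), and put $q=\partial h-p$. The first equation says that $\partial_th=G+G_pq$. Differentiate it in $\theta$, use (5), and subtract the second equation. The result is

$$(\partial_t+\partial_b+R\partial_f)q=O(|q|).$$

If $q=0$ initially, then $q\equiv0$ by (9), and $h$ solves (4).

We use the following standard theorem [20, Ch. 16, §§1–2]. A symmetrizable quasilinear hyperbolic system on $\mathbb T^d$, with smooth coefficients and smooth data, has a smooth solution for a positive time. This time is bounded below in terms of the $H^\ell$ norm of the data, for a fixed integer $\ell>d/2+1$. On that interval the Sobolev norms of the solution are controlled by those of the data.

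Cover $M$ by small coordinate balls. For each ball, extend the data to $\mathbb T^d$. Extend the coefficients of (10) by composing them with a smooth map into their domain that is the identity near the data on the ball; this preserves symmetrizability. By uniqueness in cones, the local solutions patch together. We obtain a smooth solution of (4) whose life span is bounded below in terms of $\|h(0)\|_{\ell+1}$.

Finally, for $j\ge3$, differentiation of (4) gives

$$(\partial_t+\nabla_b+R\nabla_f)\nabla^jh=O(1+|\nabla^jh|),$$

with a constant that depends on $\|h\|_{j-1}$. A bound on $\|h\|_2$ controls the $C^1$ norms of $b,f,R$. By (9), Gronwall's inequality and induction, it then controls every $\|h\|_j$ on finite time intervals. Both claims follow.

*Step 6: $(H_r)$ implies exponential stability.* Let $r\ge2$ and assume (7). The nonlinear terms of (4) contain as many derivatives as the linear ones, so (b) cannot be applied perturbatively. We estimate along the characteristics of the solution itself.

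For an $\mathcal N$-valued $j$-tensor $W$, write

$$(W\cdot\nabla f_*)(\xi_1,\dots,\xi_j)=\sum_{a=1}^jW(\xi_1,\dots,\nabla_{\xi_a}f_*,\dots,\xi_j).$$

On $E_i$-valued tensors, the map $W\mapsto K_{ii}W-W\cdot\nabla f_*$ generates the cocycle

$$\Lambda_{i,j}^tW=\Lambda_i^tW\big((D\psi^t)^{-1}\cdot,\dots,(D\psi^t)^{-1}\cdot\big).$$

By (7), there is $\tau>0$ with $\|\Lambda_{i,j}^{\sigma_i\tau}\|^2\le\frac12$ for all $i$ and all $j\le r$. Define

$$Q_{i,j}(W)=\int_0^\tau|\Lambda_{i,j}^{\sigma_is}\Pi_i^*W|^2\,ds+|(I-\Pi_i^*)W|^2 .$$

These quadratic forms are positive definite, are $C^1$ in $\theta$, and do not depend on the connection on $\mathcal N$. For $E_i$-valued $W$, the derivative of $Q_{i,j}(\Lambda_{i,j}^{\sigma_is}W)$ at $s=0$ is $|\Lambda_{i,j}^{\sigma_i\tau}W|^2-|W|^2$. Hence

$$\sigma_i\Big[(\nabla_{f_*}Q_{i,j})(W)+2Q_{i,j}\big(K_{ii}W-W\cdot\nabla f_*,\,W\big)\Big]\le-\tfrac12|W|^2\quad\text{if }\Pi_i^*W=W. \tag{11}$$

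Next we choose the connection. Given a small $\nu>0$, approximate the $\Pi_i^*$ in $C^1$ by smooth complementary projections $\Pi_i^0$, and replace $\nabla$ by $\sum_i\Pi_i^0\circ\nabla\circ\Pi_i^0$. The $\Pi_i^0$ are parallel for the new connection. The difference between the two connections stays bounded as the approximation improves. We may therefore assume that $|\nabla\Pi_i^*|\le\nu$, with the $K_{il}$ bounded independently of $\nu$.

Below, constants written $C_0$ and $\gamma_0$ are independent of $\nu$. Constants written $C$ may depend on it.

Let $y=h-h_*$, and suppose that $\|y\|_r\le\delta_2$ on some time interval. Here $\delta_2$ is small, may depend on $\nu$, and keeps $h$ in the region of Step 5. Write (4) as

$$\partial_ty=Ly+\mathcal Q(\theta,y,\nabla y).$$

The remainder $\mathcal Q$ vanishes to second order in its last two arguments, and all its derivatives in those arguments are $C^r$ in $\theta$. We claim that, for $0\le j\le r$, the tensor $W=\nabla^jy$ satisfies

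$$(\partial_t+\nabla_b+R\nabla_f)W=R_*(AW-W\cdot\nabla f_*)+\mathcal E, \tag{12}$$

$$|\mathcal E|\le C_0\nu|W|+C\big(\|y\|_{j-1}+\|y\|_r^2\big), \tag{13}$$

where $b,f,R$ are evaluated along the solution.

Indeed, $\nabla^jLy$ equals $R_*(AW-W\cdot\nabla f_*-\nabla_{f_*}W)$ up to terms of two kinds. Those containing $j$ derivatives of $y$ have one derivative on $R_*$, and are bounded by $C_0\nu|W|$. The others, including the curvature terms produced by reordering derivatives, are $O(\|y\|_{j-1})$.

For $j\geq1$, the only term of $\nabla^j\mathcal Q$ with $j+1$ derivatives of $y$ is $(G_p-G_p^*)\nabla^{j+1}y$. Every other term is $O(\|y\|_r^2)$. For $j=0$, both this expression and $\mathcal Q$ are $O(\|y\|_1^2)$. By (5), this expression combines with $-R_*\nabla_{f_*}W$ to give $-(\nabla_b+R\nabla_f)W$, up to curvature terms. This proves (12) and (13).

Put $W_i=\Pi_iW$ and $c_i=b+\sigma_if$, again evaluated along the solution. Since $\|\partial_ty\|_1\le C\|y\|_2$, we have

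$$|\Pi_i-\Pi_i^*|+|c_i-\sigma_if_*|\le C\|y\|_1,\qquad \big|(\partial_t+\nabla_{c_i})\Pi_i-\sigma_i\nabla_{f_*}\Pi_i^*\big|\le C\|y\|_2 .$$

Apply $\Pi_i$ to (12), and use $\Pi_iR=\sigma_i\Pi_i$ and $r\ge2$. We get

$$(\partial_t+\nabla_{c_i})W_i=\sigma_i\big(K_{ii}W_i-W_i\cdot\nabla f_*\big)+\sigma_i\sum_{l<i}K_{il}W_l+\mathcal E_i,$$

where $\mathcal E_i$ also obeys (13).

We have $|(I-\Pi_i^*)W_i|\le C\delta_2|W_i|$ and $|c_i-\sigma_if_*|\le C\delta_2$. So for small $\delta_2$, inequality (11) holds for $W_i$, with $\nabla_{c_i}$ in place of $\sigma_i\nabla_{f_*}$ and with $\frac14$ in place of $\frac12$. Along each integral curve of $c_i$, it follows that

$$\frac d{dt}Q_{i,j}(W_i)^{1/2}\le-2\gamma_0\,Q_{i,j}(W_i)^{1/2}+C_0\Big(\sum_{l<i}|W_l|+|\mathcal E_i|\Big)$$

for some $\gamma_0>0$, in the sense of upper right derivatives. Define

$$\mu_{i,j}(t)=\sup_{s\le t}e^{\gamma_0s}\|\Pi_i\nabla^jy(s)\|_0,\qquad \mu_j(t)=\sup_{s\le t}e^{\gamma_0s}\|y(s)\|_j .$$

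Integration along these curves yields

$$\mu_{i,j}\le C_0\Big(\sum_{l<i}\mu_{l,j}+\nu\sum_{l=1}^4\mu_{l,j}\Big)+C\big(\|y(0)\|_r+\mu_{j-1}+\mu_r^2\big).$$

Substitute successively for $i=1,\dots,4$ and add. This gives

$$\sum_i\mu_{i,j}\le C_0\nu\sum_i\mu_{i,j}+C\big(\|y(0)\|_r+\mu_{j-1}+\mu_r^2\big).$$

Now fix $\nu$ so that $C_0\nu\le\frac12$, and then fix $\delta_2$. Induction on $j$ gives a constant $C_1\ge1$ such that

$$\mu_r\le C_1\big(\|y(0)\|_r+\mu_r^2\big).$$

Suppose that $0<\|y(0)\|_r<\min\{1/(4C_1^2),\ \delta_2/(2C_1)\}$. The continuous function $\mu_r$ then cannot reach the value $2C_1\|y(0)\|_r$. Hence the assumption $\|y\|_r\le\delta_2$ persists, and the solution is global by Step 5. It satisfies

$$\|y(t)\|_r\le2C_1e^{-\gamma_0t}\|y(0)\|_r .$$

The case $y(0)=0$ follows from uniqueness.

*Step 7: exponential stability implies $(H_r)$.* Let $\eta$ be a $C^r$ section. Choose smooth data with $\|h^\varepsilon(0)-h_*-\varepsilon\eta\|_r\le\varepsilon^2$, and put $y^\varepsilon=(h^\varepsilon-h_*)/\varepsilon$. Stability gives

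$$\|y^\varepsilon(t)\|_r\le Ce^{-\gamma t}(\|\eta\|_r+\varepsilon).$$

Hence $\partial_ty^\varepsilon=Ly^\varepsilon+O(\varepsilon)$ in $C^0$. By (8) and Duhamel's formula, $y^\varepsilon(t)\to e^{tL}\eta$ uniformly on $M$ for each $t$. The $C^r$ norm is lower semicontinuous under uniform convergence, so $\|e^{tL}\eta\|_r\le Ce^{-\gamma t}\|\eta\|_r$. Now (b) gives $(H_r)$. This completes the proof of (c).

*Step 8: proof of (d).* Under $(H_0)$, the space $S(\theta)$ consists of the vectors $e$ for which

$$|B^te|\,\big(1+m(B^t|_T)^{-1}\big)\to0\qquad\text{as }t\to\infty .$$

Vectors in $S$ have this property by the bounds on $a_1$ and $a_4$. A nonzero $U$-component forces $|B^te|\to\infty$, and a nonzero $T$-component forces $|B^te|\ge c\,m(B^t|_T)$ with $c>0$. Reversing time characterizes $U$ in the same way. So the splitting is unique.

For regularity we use two theorems of Hirsch, Pugh and Shub, with $s=r+1$.

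- A closed invariant $C^1$ submanifold of a smooth flow is $C^s$ if it is $s$-normally hyperbolic, meaning that $a_1\,m(B^t|_T)^{-j}$ and $a_2\|B^t|_T\|^j$ decay uniformly exponentially for $0\le j\le s$ [13, Theorem 4.1].
- Let a $C^s$ bundle map cover a $C^s$ diffeomorphism $\psi$ of a closed manifold, and let it contract the fibre over $\theta$ with Lipschitz constant $k_\theta$. If $\sup_\theta k_\theta\,m(D\psi(\theta))^{-j}<1$ for $0\le j\le s$, then its invariant section is $C^s$ [13, Theorem 3.5].

By the first theorem the manifold $\Sigma$ is $C^s$. For large $\tau$, the map induced by $D\varphi^\tau$ on $\Sigma\times\mathrm{Gr}$ is $C^s$. It contracts a small neighborhood of the section $U$ fibrewise, with $k_\theta\le Ca_3(\tau,\theta)$ and $C$ independent of $\tau$. By $(H_s)$ and the second theorem, $U$ is $C^s$. The same argument with $\varphi^{-\tau}$ and $a_4$ applies to $S$. The remaining assertions follow from (a), (b) and (c). ∎

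## 2. Saddle points, periodic orbits and chaotic saddles

In many cases the bunching and regularity conditions follow from hyperbolicity alone. We begin with $d=0$, where the spectral assumptions of [1] and [6] can be dropped.

**Corollary 1.** *Let $F$ be $C^2$ and let $M$ be a point. A fixed point $(x,U,S)$ of (2) is linearly stable if and only if $x$ is a hyperbolic equilibrium of index $k$, with unstable subspace $U$ and stable subspace $S$. An equilibrium carries a linearly stable fixed point of (1) if and only if it is hyperbolic of index 1. Complex, repeated and defective eigenvalues are allowed.*

**Proof.** For $d=0$, Step 3 uses only two derivatives of $F$. Let $\lambda$ range over the eigenvalues of $J|_U$ and $\lambda'$ over those of $J|_S$. By (6), the four diagonal blocks of $L$ have eigenvalues $\lambda'$, $-\lambda$, $\lambda'-\lambda$ and $\lambda'-\lambda$. All have negative real part exactly when $\operatorname{Re}\lambda'<0<\operatorname{Re}\lambda$.

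If (1) is regarded as a system on $\mathbb R^{3n}$, there are two further variables. They satisfy

$$\tfrac d{dt}\big(|v|^2-1\big)=-2\alpha\big(|v|^2-1\big),\qquad \tfrac d{dt}\big((v,w)-1\big)=-2(w,Jv)\big((v,w)-1\big).$$

They contribute the eigenvalue $-2\lambda$ twice, which does not change the criterion. ∎

Next we consider manifolds whose internal motion has no exponential growth. These include periodic orbits, closed manifolds of equilibria, and tori on which the flow is $C^1$-conjugate to a linear flow.

**Corollary 2.** *Let $F$ be smooth, let $r\ge2$, and let $\Sigma$ be a closed connected invariant $C^1$ submanifold. Assume that $\|B^t|_T\|\le C_\varepsilon e^{\varepsilon|t|}$ for every $\varepsilon>0$ and all $t\in\mathbb R$. Then $\Sigma$ carries a $C^{r+1}$ fixed point of (2) that is exponentially stable in $C^r$ if and only if $\Sigma$ is normally hyperbolic of index $k$. This fixed point is smooth, and unique up to parametrization. For a periodic orbit, the condition is that $k$ Floquet multipliers lie outside the unit circle and $n-1-k$ lie inside.*

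**Proof.** The factors $\|B^t|_T\|^j$ and $m(B^t|_T)^{-j}$ grow subexponentially. Hence $(H_0)$ is equivalent to every $(H_r)$, and (c) and (d) apply. The last sentence is Floquet's theorem. ∎

The period does not enter (2), so it need not be known in advance. The bundles $U$ and $S$ need not be orientable.

A chaotic saddle is usually not a manifold, but each of its orbits is an immersed line. So take $M=\mathbb R$. Let $x(\theta)=\varphi^\theta(x_0)$ be a bounded orbit whose closure $\mathcal K$ contains no equilibrium. Let $T\oplus U\oplus S$ be an invariant splitting along it with bounded projections. This is a fixed point of (2). We take all norms to be supremum norms over $\mathbb R$, and smooth data to have bounded derivatives of every order.

**Corollary 3.** *Let $F$ be smooth and $r\ge2$. This fixed point is exponentially stable in $C^r$ if and only if $\mathcal K$ is a uniformly hyperbolic set of index $k$, and $U$, $S$ are the restrictions of its unstable and stable bundles.*

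**Proof.** The curve $z_*(\theta)=\Phi^\theta z_*(0)$ has compact closure in $Z$, and $X$ is transverse to $N$ on that closure. Take $\mathcal N=z_*^*N$ with the induced metric and connection. Let $\Psi$ be the exponential map, so that $h_*=0$. Then $G$, $\Pi_i$, $f$ and $b$ are defined on a uniform neighborhood of the zero jet, and their derivatives of every order are bounded uniformly in $\theta$.

Apart from such bounds, Steps 2–7 used the compactness of $M$ in two ways. The finite cover in Step 5 is now replaced by a cover by intervals of equal length, with parallel orthonormal frames. The smooth approximations in Steps 6 and 7 are not needed, because the $\Pi_i^*$ are smooth and the test sections of Step 4 can be taken smooth with compact support. Hence (b) and (c) remain valid.

Since $|F|$ is bounded above and below on $\mathcal K$, so is $\|B^t|_T\|$. Thus $(H_r)$ reduces to

$$\|B^t|_S\|+\|B^{-t}|_U\|\le Ce^{-\gamma t},\qquad t\ge0 .$$

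This holds if $\mathcal K$ is hyperbolic with these bundles. Conversely, the estimate passes to every point $(x,U,S)$ of the closure of $z_*(\mathbb R)$. As in Step 8, it determines $U$ and $S$ from $x$. That compact closure is therefore the graph of a continuous invariant splitting over $\mathcal K$, and the splitting is hyperbolic. ∎

Corollary 3 is a relative of the shadowing lemma. Distance is measured uniformly along the whole orbit, which is why each orbit of a chaotic set can attract separately.

## 3. Examples

### 3.1 A basin boundary without saddle points

In cylindrical coordinates $(u,\vartheta,\zeta)$ on $\mathbb R^3$, consider

$$\dot u=u(u^2-1),\qquad\dot\vartheta=1,\qquad\dot\zeta=-\zeta .$$

The only equilibrium is the origin, a sink with basin $\{u<1\}$. By Corollary 1, system (1) has no linearly stable fixed point.

Take $M=S^1$ and $k=1$. Start from a horizontal circle of radius $u$ about the axis, with $U=\mathbb Re_u$ and $S=\mathbb Re_\zeta$. Then

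$$f=\partial_\vartheta,\qquad Je_u=(3u^2-1)e_u+e_\vartheta,\qquad \partial_fe_u=e_\vartheta,\qquad Je_\zeta=-e_\zeta .$$

So $U$ and $S$ do not move, and (2) reduces to

$$\dot u=u(1-u^2),\qquad\dot\zeta=-\zeta .$$

An arbitrarily small circle around the sink climbs to the periodic orbit $u=1$, $\zeta=0$ on the basin boundary. The nontrivial Floquet exponents of this orbit are $2$ and $-1$. By Corollary 2, the limit is also exponentially stable under perturbations that break the symmetry.

### 3.2 A phase-locked torus

Use two pairs of polar coordinates on $\mathbb R^4$. Near the torus $u_1=u_2=1$, let

$$\dot u_1=\lambda(u_1-1),\qquad\dot u_2=-\lambda(u_2-1),\qquad\dot\vartheta_1=-\sin\vartheta_1,\qquad\dot\vartheta_2=1,$$

with $\lambda>0$. The torus, with $U=\mathbb Re_{u_1}$ and $S=\mathbb Re_{u_2}$, is a smooth fixed point of (2).

The singular values of $B^t|_T$ are $1$ and $\partial\vartheta_1(t)/\partial\vartheta_1(0)$. The latter lies in $[e^{-t},e^t]$, and it takes the two extreme values on the two closed orbits. Substitution shows that $(H_r)$ holds exactly when $\lambda>\max(r,1)$. Hence the torus is linearly stable in $C^0$ exactly when $\lambda>1$. For $r\ge2$ it is exponentially stable in $C^r$ exactly when $\lambda>r$. The dependence on $r$ in the theorem therefore cannot be removed.

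The conclusion does not rely on the product structure. Each of the four products in $(H_r)$ is submultiplicative along orbits, so $(H_r)$ amounts to strict inequalities at a single time. Under $C^1$-small perturbations of $F$, the torus persists and its splitting varies continuously [13, Theorem 4.1]. If $\lambda>3$, every smooth field sufficiently $C^1$-close to this one therefore has an invariant torus satisfying $(H_3)$. By (d), that torus is an exponentially stable fixed point of (2) in $C^2$.

## 4. Concluding remarks

The correspondence between stability and index found in [1] holds well beyond equilibria. Once the moving point is replaced by a moving submanifold, the invariant objects selected by the gentlest ascent dynamics are the normally hyperbolic ones of the prescribed index.

The theorem has two limitations. First, it is local. Global convergence already fails for $d=0$ [1, 21], and far from a fixed point a solution of (2) may lose smoothness or transversality in finite time. Second, a normally hyperbolic manifold whose splitting is only continuous is not a $C^1$ state, and the theorem says nothing about it. This cannot happen in the cases of Section 2, but it can when the tangential rates are comparable to the normal ones. Whether a regularized form of (2) converges to every such manifold is left open, as is the analysis of discretizations.
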